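# Nearly Tight Performance Guarantees for Network Revenue Management with Product-Specific No-Shows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Airlines overbook their flights, and both the chance that a reservation shows up and the penalty for denying it boarding depend on the product. We ask what fraction of the hindsight profit a booking policy can guarantee when capacities, fares and show-up probabilities are arbitrary. The hindsight benchmark knows the demand but not the show-ups. We assume independent arrivals across time periods, independent show-ups and no cancellations. Let $L$ be the largest number of legs in a product, $R$ be the ratio of the largest to the smallest penalty and $\Lambda=\log_2\log_2(4R)$. We give a polynomial-time policy whose expected profit is within a factor $O(L^6\,2^L\Lambda)$ of the benchmark. We construct instances on which every policy loses a factor $\Omega(2^L\Lambda/(L+\log\Lambda))$. Thus, the worst-case loss is $2^L\Lambda$, up to factors polynomial in $L$ and $\log\Lambda$. Similar obstacles arise when the benchmark is the optimal policy. With a common penalty and $L\ge3$, it is NP-hard to approximate the optimal expected profit within any fixed factor below $2^L/(2L)$. With product-specific penalties, no constant factor is achievable unless P = NP, even with a single hub and two-leg itineraries.

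Keywords: Network revenue management, overbooking, no-shows, prophet inequalities, hardness of approximation.

## Introduction

An airline that overbooks trades a sure fare against an uncertain penalty. If too many reservations show up for a flight, then some of them must be denied boarding. When the show-up probabilities and penalties differ by product, the risk carried by a flight depends on the whole mix of its reservations, and the dynamic program for the booking decisions has an enormous state space.

Kunnumkal, Talluri and Topaloglu (2012) approach this problem through hindsight. They bound the optimal profit by letting the airline observe the demand, but not the show-ups, before it chooses the requests to accept. They prove that their bound becomes tight when the demand and capacities are scaled up and everything else is held fixed. This leaves open how far a hindsight bound can be from the optimal profit on a given network, and how much of it a tractable policy can collect. Without overbooking, there is a clean answer. If each product uses at most $L$ legs, then a tractable policy collects a fraction $1/(1+L)$ of the bound on every instance.

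In this paper, we answer these questions for the overbooking problem, and the answer has a different form. A leg can be kept safe in two incompatible ways. It can hold a few reservations that are likely to show up, or a great many that are unlikely to. The same product may belong to the first group on one leg and to the second on another. Matching these choices along an itinerary costs a factor of $2^L$. In addition, product-specific penalties let a single seat behave like a whole line of resources, with each reservation occupying an interval. This costs a factor that is doubly logarithmic in the ratio $R$ of the largest to the smallest penalty. We show that these two effects account for essentially all of the worst-case loss.

Writing $\Lambda=\log_2\log_2(4R)$, our contributions for the model in Section 2 are as follows. 1) We give a polynomial-time policy that is within a factor $O(L^6\,2^L\Lambda)$ of the hindsight bound on every instance. In particular, two-leg itineraries with a common penalty admit an absolute constant guarantee. If the network has $d$ distinct capacities, then $2^L$ can be replaced by $d+1$. 2) We show that no policy, whatever its running time, can guarantee a factor better than $\Omega(2^L\Lambda/(L+\log\Lambda))$. The hindsight bound can be arbitrarily loose even for one flight with one seat. 3) For $L\geq3$ and a common penalty, we show that approximating the optimal expected profit within a fixed factor below $2^L/(2L)$ is NP-hard. 4) For a single hub and two-leg itineraries, we show NP-hardness within a fixed positive power of $\Lambda$ for all large $R$.

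These are worst-case results. The constant in our guarantee is large, and our hard instances use extreme parameter values.

## 1 Related work

Bertsimas and Popescu (2003) formulate a deterministic linear program for network overbooking, and Erdelyi and Topaloglu (2009) show that it gives an upper bound. Kunnumkal et al. (2012) tighten this bound by sampling, and obtain a policy whose loss grows with the square root of the problem scale. Dai, Kleywegt and Xiao (2019) obtain the same order of loss with cancellations. Freund and Zhao (2023) achieve bounded loss against our hindsight benchmark on a single leg with stationary demand and a common penalty. All of these guarantees treat the fares, penalties and show-up probabilities as constants.

Fewer results hold without scaling. Wang, Truong and Bank (2018) allow overbooking in an online scheduling model where the no-show probability and the penalty depend only on the resource. Epstein and Ma (2022) study a static problem with one resource, heterogeneous probabilities and a common penalty. Their guarantee depends on a lower bound on the values relative to the penalty. Without overbooking, Ma, Rusmevichientong, Sumida and Topaloglu (2020) obtain the guarantee $1/(1+L)$, and MacRury, Nuti and Vondrák (2026) extend it to matchoids. A policy that never overbooks inherits this guarantee multiplied by the smallest show-up probability, which can be arbitrarily small. We are not aware of an earlier guarantee for network overbooking that is free of the fares and show-up probabilities.

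We borrow several ideas from other areas. Our policy selects requests greedily, thins them at random and resolves the remaining conflicts online. Göbel, Hoefer, Kesselheim, Schleiden and Vöcking (2014) use this outline for independent sets in graphs. Trees of nested intervals are the usual source of lower bounds in online interval scheduling; see Im and Wang (2011), Göbel et al. (2014) and Chawla, Miller and Teng (2019). Our part is to realize such trees through no-shows. Our reductions use the passage from constraints to conjunctions in Trevisan (1998), and a random dyadic window of the kind used by Drucker (2013).

We proceed as follows. Section 2 describes the model. Section 3 constructs a greedy upper bound and Section 4 converts it into a policy. Section 5 shows that the resulting guarantee is nearly tight. Section 6 gives the complexity results.

## 2 Problem Formulation

Leg $i$ has an integer capacity $c_i\ge1$. Product $j$ uses between one and $L$ legs, and has a fare $f_j>0$ and a denied boarding penalty $\theta_j$. In each of the time periods $1,\ldots,\tau$, at most one request arrives, independently of the other periods. It is for product $j$ with probability $p_{jt}$. If accepted, it shows up with probability $q_{jt}>0$, independently of everything else. There are no cancellations or refunds. As in Kunnumkal et al. (2012), we assume $f_j\le\theta_jq_{jt}$, since otherwise it is profitable to accept the request and always deny it boarding. At departure, the airline observes the show-ups and denies boarding to enough of them to satisfy all capacities. We may assume $c_i\le\tau$.

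We call a pair $e=(j,t)$ a *request*, and write $p_e,q_e,f_e,\theta_e$ for its data and $i\in e$ for its legs. An accepted request is a *reservation*. For a set $X$, we let $p(X)=\sum_{e\in X}p_e$ and $f(X)=\sum_{e\in X}f_e$. Let $\Pi(X)$ be the expected minimum denied boarding cost of the reservations $X$. Letting $D$ be the random set of requests that arrive, the *hindsight bound* is

$$z_H=\mathbb E\Big\{\max_{X\subseteq D}\,[f(X)-\Pi(X)]\Big\}.$$

The optimal expected profit $V$ satisfies $V\le z_H$. We use $d$ for the number of distinct capacities, and set $R=\max_j\theta_j/\min_j\theta_j$ and $\Lambda(R)=\log\log(4R)\geq1$. All logarithms have base two.

The randomized linear program of Kunnumkal et al. (2012) relaxes $z_H$ by allowing fractional reservations. This relaxation is too weak for our purposes. Consider one seat and $N\geq2$ sure requests with $f=1$, $q=1/N$ and $\theta=N^2$. Each reservation after the first adds at least $\theta q^2=1$ to the expected penalty, so $z_H=1$. Accepting a fraction $1/k$ of every request, with $k=\lceil2\log N\rceil$, earns $N/k$ at an expected cost of at most $N^2/(k+1)!\le1$.

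We use four elementary facts. First, let $\Pi_i(X)$ be the expected cost when only the capacity of leg $i$ is enforced. Restricting a feasible set of denials to each leg, and taking the union of the denials of the individual legs, gives

$$\frac1L\sum_i\Pi_i(X)\le\Pi(X)\le\sum_i\Pi_i(X).\tag{1}$$

Second, *rank* the requests from the highest penalty to the lowest, breaking ties in a fixed way. On a single leg, it is optimal to deny a show-up exactly when at least $c_i$ higher-ranked reservations show up. Letting $\kappa(T)=(\min_{e\in T}\theta_e)\prod_{e\in T}q_e$, we therefore have

$$\max_T\kappa(T)\le\Pi_i(X)\le\sum_T\kappa(T),\tag{2}$$

where $T$ ranges over the sets of $c_i+1$ reservations in $X$ that use leg $i$.

Third, if $N$ is a sum of independent Bernoulli random variables and $k\ge1$ is an integer, then

$$\Pr\{N\ge k\}\le\mathbb E\{[N-k+1]^+\}\le\mathbb E\binom Nk\le\frac{(\mathbb EN)^k}{k!}\le\Big(\frac{3\,\mathbb EN}{k}\Big)^k.\tag{3}$$

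Fourth, say that one family of reservations *dominates* another if, for every $r>0$, it has at least as many members with show-up probability at least $r$. In this case, it has stochastically more show-ups, as we see by sorting both families and coupling them.

## 3 A Greedy Upper Bound

The *class* of request $e$ is $g_e=\lfloor\log f_e\rfloor$ and its rounded fare is $\hat f_e=2^{g_e}$. Its *tolerance* is

$$\rho_e=\frac{f_e}{\theta_eq_e}\in(0,1].$$

A reservation breaks even when, given that it shows up, it is denied boarding with probability $\rho_e$. For $i\in e$, let $\lambda_{ie}$ be the smallest integer power of two that is at least $\rho_e^{1/c_i}$. We say that $e$ is *large* on leg $i$ if $q_e>8L\lambda_{ie}$ and *small* on leg $i$ otherwise. A request that is large on some leg has $\rho_e<1/(8L)$.

We scan the requests in decreasing order of $\hat f_e/q_e$. Within a class, this is increasing order of $q_e$. We *select* $e$ if it passes the following test on each of its legs.

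**Small requests.** If $e$ is small on leg $i$, then consider the previously selected requests $e'$ that are small on $i$ and have $\lambda_{ie'}=\lambda_{ie}$. The test is passed if their load $\sum p_{e'}q_{e'}$ is at most $8Lc_i\lambda_{ie}$.

**Large requests.** If $e$ is large on leg $i$, then let $S_{ie}$ be the set of previously selected requests that are large on $i$ and have the same class as $e$. Define the *quotas*

$$Q_{ie}(r)=\Big\lfloor\frac1L\,p(\{e'\in S_{ie}:q_{e'}\ge r\})\Big\rfloor,\qquad r>0.$$

Form a family of virtual reservations in which, for every $r>0$, exactly $Q_{ie}(r)$ members have show-up probability at least $r$. The test is passed if the probability that at least $c_i$ of them show up is at most $\rho_e/(4L)$.

There are at most $\tau$ virtual reservations, so each test takes polynomial time. Let $S$ be the set of selected requests and $W=\sum_{e\in S}\hat f_ep_e$. To compare $W$ with $z_H$, we first extract some structure from an arbitrary set of reservations.

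**Lemma 1** *For any set $X$ of reservations, there are sets $Y'\subseteq Y\subseteq X$ and weights $y_e\in[0,1]$ with the following properties, where $Y_i$ denotes the members of $Y$ that are large on leg $i$.*

*1) We have $f(X)-\Pi(X)\le4\sum_{e\in Y'}\hat f_ey_e$.*

*2) If $e\in Y'$ is large on leg $i$, then the probability that at least $c_i$ members of $Y_i$ ranked above $e$ show up is at most $4L\rho_e$.*

*3) For every $i$ and $\lambda$, the members of $Y$ that are small on $i$ with $\lambda_{ie}=\lambda$ satisfy $\sum q_ey_e\le48Lc_i\lambda$.*

**Proof** Fix an optimal boarding rule for $X$. Let $\delta_e$ be the probability that it denies $e$, given that $e$ shows up. Set $y_e=1-\delta_e$ and $Y=\{e\in X:\delta_e<\rho_e\}$. Since $\rho_e\le1$,

$$f(X)-\Pi(X)=\sum_{e\in X}f_e(1-\delta_e/\rho_e)\le\sum_{e\in Y}f_ey_e.$$

For $e\in Y_i$, let $\pi_{ie}$ be the probability in part (2). The boarding rule never boards more than $c_i$ members of $Y_i$, so

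$$\sum_{e\in Y_i}\theta_eq_e\pi_{ie}=\Pi_i(Y_i)\le\sum_{e\in Y_i}\theta_eq_e\delta_e\le f(Y_i).$$

Thus, the members of $Y_i$ with $\pi_{ie}>4L\rho_e$ have total fare at most $f(Y_i)/(4L)$. As $y_e\ge1/2$ on $Y_i$, this is at most $\sum_{e\in Y_i}f_ey_e/(2L)$. We obtain $Y'$ by removing these members for every $i$, which loses at most half of $\sum_{e\in Y}f_ey_e$. Parts (1) and (2) follow, using $f_e<2\hat f_e$.

For part (3), write $c=c_i$. The sum in question is an expected number of boarded passengers, so it is at most $c$. This settles the case $16L\lambda>1$. Otherwise, suppose that these members have $\sum q_e\ge24L(c+1)\lambda$. Each has $q_e\le8L\lambda$, so we can form $c+1$ disjoint groups, each with total show-up probability in $[16L\lambda,24L\lambda]$. Each group has a show-up with probability at least $1-\exp(-16L\lambda)\ge10L\lambda$. If all groups have one, then some member is denied. Using $\delta_e<\rho_e\le\lambda^c$, we get

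$$(10L\lambda)^{c+1}\le\sum q_e\delta_e\le24L(c+1)\lambda^{c+1},$$

where the sum is over the groups. This is impossible for $c\ge1$. Hence $\sum q_e<24L(c+1)\lambda\le48Lc\lambda$. □

Let $S_i^g$ be the set of selected requests of class $g$ that are large on leg $i$. The last step of the next proof is an exchange argument. It reconciles the ranking by penalties, which hindsight uses, with the ordering by show-up probabilities, which our scan uses.

**Proposition 2** *We have $z_H\le156L^2W$.*

**Proof** Fix $X\subseteq D$ and apply Lemma 1. Each member of $Y'$ is either selected or fails a test. The selected members contribute at most $\sum_{e\in D\cap S}\hat f_e$ to $\sum_{e\in Y'}\hat f_ey_e$, and this bound has expectation $W$.

Fix $i$ and $\lambda$, and consider the members of $Y'$ that are small on $i$, have $\lambda_{ie}=\lambda$ and fail the test on $i$. Let $e$ be the first of them in the scan. By part (3) of Lemma 1, they contribute at most $48Lc_i\lambda\,\hat f_e/q_e$. The selected requests that cause $e$ to fail have load above $8Lc_i\lambda$ and precede $e$. They therefore contribute at least $8Lc_i\lambda\,\hat f_e/q_e$ to $W$. Summing over $i$ and $\lambda$, failures of small requests contribute at most $6LW$.

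Now fix $i$ and $g$. Let $F$ be the set of members of $Y'$ of class $g$ that are large on $i$ and fail the test on $i$. Put $M=32L^2$ and take $e\in F$. Suppose that the members of $Y_i$ ranked above $e$ dominate $M$ copies of the virtual reservations of $e$. Then at least $c_i$ of them show up with probability at least

$$1-\Big(1-\frac{\rho_e}{4L}\Big)^M\ge1-\exp(-8L\rho_e)>4L\rho_e,$$

where we use $8L\rho_e<1$. This contradicts part (2) of Lemma 1. So there is $r_e>0$ such that fewer than $MQ_{ie}(r_e)$ members of $Y_i$ ranked above $e$ have show-up probability at least $r_e$. All members of $S_{ie}$ have show-up probability at most $q_e$. Therefore, $r_e\le q_e$ and

$$\big|\{e'\in F:e'\text{ is }e\text{ or is ranked above }e,\ q_{e'}\ge r_e\}\big|\le32L\;p(\{e'\in S_i^g:r_e\le q_{e'}\le q_e\}).\tag{4}$$

Take the lowest-ranked member $e$ of $F$, and delete all members with show-up probability at least $r_e$. These include $e$, and their number is bounded by (4). Repeat with the remaining members, whose show-up probabilities are all below $r_e$. The intervals $[r_e,q_e]$ used in different rounds are disjoint, so $|F|\le32L\,p(S_i^g)$. Multiplying by $2^g$ and summing over $i$ and $g$, failures of large requests contribute at most $32L^2W$.

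Part (1) of Lemma 1 now gives $z_H\le4(1+6L+32L^2)W\le156L^2W$. □

The next lemma is the only place where the range of the penalties matters.

**Lemma 3** *For every leg $i$ and class $g$, we have $p(S_i^g)\le2Lc_i\log(4R)$.*

**Proof** Write $c=c_i$. For $e\in S_i^g$, let $u_e=(f_e/\theta_e)^{1/(c+1)}=(q_e\rho_e)^{1/(c+1)}$. Since $q_e>8\rho_e^{1/c}$, we have $\rho_e^{1/c}\le u_e<q_e/2$. Within a class, $f_e/\theta_e$ varies by a factor of at most $2R$. We can thus split $S_i^g$ into at most $\log(4R)$ groups, within each of which $u_e$ varies by a factor less than two.

Let $e$ be the last selected member of a group. Every other member $e'$ has $q_{e'}>2u_{e'}>u_e\ge\rho_e^{1/c}$. If their total arrival probability were at least $Lc$, then $Q_{ie}(\rho_e^{1/c})\ge c$. At least $c$ virtual reservations would then show up with probability at least $\rho_e$, and $e$ would fail its test. So each group has total arrival probability at most $Lc+1\le2Lc$. □

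Since $f_e\le\theta_e$, the same proof works with $R$ replaced by $\max_j\theta_j/f_j$. The guarantee in the next section therefore holds with the smaller of these two ratios.

## 4 A Randomized Booking Policy

The selected requests cannot all be served together, because the tests ignore interactions between small and large requests and between different classes. We remove the first interaction by giving each leg a random mode. For the second, Lemma 3 lets us restrict attention to a short window of classes on each leg. Set

$$w=\big\lceil\log\big(8L^2\log(4R)\big)\big\rceil\le5L\Lambda(R),\qquad\epsilon=\frac1{800L^2},\qquad\mu=\min\{2^L,d+1\}.$$

**Windows.** If $\sum_gp(S_i^g)\le c_i$, then the window of leg $i$ is empty and we regard all classes as lying above it. Otherwise, let $g_i$ be the largest integer with $\sum_{g\ge g_i}p(S_i^g)>c_i$. The window is $\{g_i-w+1,\ldots,g_i\}$. In both cases, the classes above the window satisfy $\sum_g p(S_i^g)\le c_i$.

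We discard each selected request that is large on some leg and lies below the window of that leg. By Lemma 3, the value discarded on account of leg $i$ is

$$\sum_{g\le g_i-w}2^gp(S_i^g)\le4Lc_i\log(4R)\,2^{g_i-w}\le\frac{c_i2^{g_i}}{2L}\le\frac1{2L}\sum_g2^gp(S_i^g).$$

Summing over the legs, the remaining requests retain at least half of $W$.

**Modes and marks.** Before the booking horizon, we put each leg in *small mode* or *large mode*. If $2^L\le d+1$, then we use independent fair coins. Otherwise, we draw $k$ uniformly from $\{0,\ldots,d\}$ and use large mode on the legs whose capacities are among the $k$ smallest values. Since $\lambda_{ie}$ is nondecreasing in $c_i$, a request is large exactly on those of its legs with capacity below some threshold. Under either rule, with probability at least $1/\mu$, the mode of every leg of a given request agrees with its size on that leg. We also *mark* each class independently with probability $1/(2Lw)$.

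A remaining request is *open* if three conditions hold: its sizes agree with the modes of its legs, its class is marked, and no other class is marked in the window of any leg on which it is large. These windows contain at most $Lw$ classes. Hence each remaining request is open with probability at least $1/(4Lw\mu)$.

**Booking and boarding.** When an open request arrives, it becomes a *candidate* with probability $\epsilon$. We accept a candidate unless doing so violates a constraint on one of its legs. We reject all other requests. There are three kinds of legs.

1) A leg in small mode has no booking constraint. It gives boarding priority to reservations with smaller $\lambda_{ie}$, breaking ties in a fixed way.

2) On a leg in large mode with no marked class in its window, all open requests lie above the window. We accept at most $c_i$ of them.

3) On a leg in large mode with a marked class in its window, all open requests have the same class. For every reservation $e$ on the leg and every $r>0$, we require that at most $Q_{ie}(r)$ reservations in $S_{ie}$ have show-up probability at least $r$. The leg gives boarding priority in the order of the scan.

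We deny boarding to a show-up if, on some leg, at least $c_i$ reservations of higher priority show up. This rule respects all capacities, and each leg only needs to observe its own show-ups. The quotas need to be checked only at the finitely many show-up probabilities, so the policy runs in polynomial time.

**Theorem 4** *On every instance, the expected profit of this policy is at least*

$$\frac{z_H}{10^7\,L^6\,\min\{2^L,d+1\}\,\Lambda(R)}.$$

**Proof** Condition on the modes and marks. We charge all penalties and all rejected fares to candidates. Given that $e$ is a candidate, there is no other candidate in its period, and the other periods remain independent. We can thus apply (3) to counts of other candidates.

We first bound the penalty of a candidate $e$. On a leg of the first kind, the test for small requests limits the selected load for each value of $\lambda$ to $16Lc_i\lambda$. The expected number of other candidates with $\lambda_{ie'}\le\lambda_{ie}$ that would show up is therefore at most $32\epsilon Lc_i\lambda_{ie}$. By (3) and $\lambda_{ie}<2\rho_e^{1/c_i}$, at least $c_i$ of them show up with probability at most

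$$(192\epsilon L)^{c_i}\rho_e\le\rho_e/(4L).$$

A leg of the second kind causes no denials. On a leg of the third kind, if $e$ is accepted, then the reservations of higher priority lie in $S_{ie}$ and are dominated by the virtual reservations of $e$. The test again gives the bound $\rho_e/(4L)$. Summing over the legs, the expected penalty of $e$ is at most $\theta_eq_e\rho_e/4=f_e/4$.

We next bound the rejected fares. A leg of the second kind has at most $\epsilon c_i$ candidates in expectation, so it rejects a given candidate with probability at most $\epsilon$. We charge such a rejection to the candidate itself. On a leg $i$ of the third kind, we charge a rejection to a candidate $e$ whose quota would be violated. Let $N(r)$ be the number of candidates in $S_{ie}$, over the whole horizon, with show-up probability at least $r$. Define

$$O_{ie}=\max_{r>0}\,[N(r)-Q_{ie}(r)]^+.$$

We claim that leg $i$ charges at most $O_{ie}$ rejections to $e$. If $e$ is rejected because of its own quota, then $O_{ie}\ge1$ and no other rejection is charged to it. If $e$ is accepted, then each rejection charged to it is of some $e'\in S_{ie}$ for which the quota at some $r\le q_{e'}$ is full. At the smallest such $r$, the count $N(r)$ includes $Q_{ie}(r)$ reservations and all of these rejected candidates. This proves the claim.

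For $k\ge0$, let $N_k$ be the count $N(r)$ for the largest of the sets $\{e'\in S_{ie}:q_{e'}\ge r\}$ with $Q_{ie}(r)=k$, or zero if there is none. We have $\mathbb EN_k\le\epsilon L(k+1)$, so (3) gives

$$\mathbb EO_{ie}\le\sum_{k\ge0}\mathbb E\{[N_k-k]^+\}\le\sum_{k\ge0}(3\epsilon L)^{k+1}\le6\epsilon L.$$

Fares in a class differ by a factor less than two. Summing over its legs, the expected rejected fare charged to $e$ is at most $12\epsilon L^2f_e\le f_e/4$.

The conditional expected profit is thus at least $(\epsilon/2)\sum_{e\text{ open}}f_ep_e$. Averaging over the modes and marks, the expected profit is at least

$$\frac{\epsilon}{2}\cdot\frac1{4Lw\mu}\cdot\frac W2\ge\frac{W}{64000\,L^4\mu\,\Lambda(R)}.$$

The result follows from Proposition 2. □

## 5 Tightness of the Guarantee

In this section, we show that the factors $2^L$ and $\Lambda(R)$ are both needed, and that they multiply. Our instances force each leg to commit to one use of its capacity before it learns which use is best. We begin with a lemma that formalizes this commitment.

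### 5.1 Slots

Suppose that each leg $i$ has $n_i$ *slots*, arranged in a rooted forest, and that each request uses one slot on each of its legs. Some leaves may be designated as *pooled*. All other slots are *tight*. Each slot $s$ that is not a leaf has a threshold $\beta_s>0$. The words *above* and *below* refer to strict ancestors and strict descendants.

A set of reservations is *sparse* if no two of them share a tight slot and none uses a slot above that of another. Let $W_0=\sum_ef_ep_e$. For a parameter $\eta>0$, we consider the following conditions.

- (A1) Requests that use a slot below $s$ belong to earlier periods than requests that use $s$.
- (A2) For every slot $s$, the requests that use a tight slot equal to or above $s$ have total arrival probability at most $\eta$.
- (A3) Every request below $s$ has fare at most $\beta_s$, and $\sum_s\beta_s\le\eta W_0$.
- (A4) If $X$ contains a reservation $e$ in slot $s$ of leg $i$, as well as reservations below $s$ with total fare at least $\beta_s$, then $\Pi_i(X)\ge Ln_if_e$.
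- (A5) We have $\sum_i\mathbb E\{\max\{\Pi_i(X):X\subseteq D\text{ is sparse}\}\}\le\eta W_0$.

A *plan* chooses an antichain of slots on each leg. Its value is $\sum f_ep_e$, taken over the requests all of whose slots are chosen. Let $W_P$ be the largest value of a plan.

**Lemma 5** *Under (A1)–(A5), we have $z_H\ge(1-(L+1)\eta)W_0$ and $|V-W_P|\le(L+2)\eta W_0$.*

**Proof** Call an arriving request *disturbed* if another arriving request uses a tight slot equal to or above one of its slots. By (A2), the disturbed requests have expected total fare at most $L\eta W_0$. The undisturbed ones form a sparse set, so (1) and (A5) give the bound on $z_H$.

Consider the policy that follows a best plan and rejects a request whenever one of its tight slots is occupied. It also produces a sparse set, and it loses only disturbed requests. Hence $V\ge W_P-(L+1)\eta W_0$.

Now consider any policy, with final reservations $X$. A slot $s$ becomes *closed* when the accepted fares below it reach $\beta_s$. Leaves are never closed. A slot is *active* if it is not closed and all slots above it are closed. We sort the reservations according to the state just before their acceptance. Each falls in at least one of four groups.

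The first group consists of the disturbed reservations. Its expected fare is at most $L\eta W_0$.

The second group consists of the undisturbed reservations that use a closed slot. There are at most $n_i$ of these on account of leg $i$, and by (A4), each has fare at most $\Pi_i(X)/(Ln_i)$. By (1), their total fare is at most $\Pi(X)$.

The third group consists of the reservations below a slot $s$ that is not yet closed. Those below a given $s$ have total fare at most $2\beta_s$, so the group has total fare at most $2\eta W_0$.

The fourth group consists of the reservations whose slots are all active. Whether the slots of $e$ are active at the start of its period is independent of its arrival. If they are, then by (A1) they remain active until departure. The slots that are active at departure form a plan. So the expected fare of this group is at most $W_P$.

Adding the four bounds and subtracting the cost gives $V\le W_P+(L+2)\eta W_0$. □

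### 5.2 Two kinds of legs

Our first construction produces legs that face a binary choice. Fix an integer $H$. We are given *variables* $v$, each with an even capacity $c_v\le H$, and a list of *patterns*. Pattern $\psi$ has an odd *height* $x\le H$, a set of at most $L$ variables, and positive base parameters $p_\psi\le1$, $q_\psi\le1$, $f_\psi$ and $\theta_\psi$. For odd $x$ and even $c$, define

$$A=3H^2(H+2)!,\qquad a_y=A+(y+2)!,\qquad\nu_x=a_x+a_x/x,\qquad\nu_c=A+a_c/c.$$

Let $G$ be a large perfect $H!$-th power. For each variable $v$, we create $G^{\nu_{c_v}}$ *switch legs* of capacity $c_v$. Each has a tight upper slot and, below it, a pooled lower slot.

For each pattern $\psi$ of height $x$, we create $G^{\nu_x}$ time periods. In each of them, a request arrives with probability $p_\psi$. It has fare $f_\psi G^{-\nu_x}$, show-up probability $q_\psi G^{-a_x/x}$ and penalty $\theta_\psi$. For each variable $v$ of the pattern, it uses an independent, uniformly chosen leg of $v$. It takes the lower slot if $x<c_v$ and the upper slot if $x>c_v$. Each combination of legs is a separate product. We order the periods by increasing height. Note that $W_0=\sum_\psi p_\psi f_\psi$ does not depend on $G$.

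**Lemma 6** *Fix $\eta>0$. For large enough $G$, all requests satisfy $f_e\le\theta_eq_e$. Moreover, there are thresholds for which the switch legs satisfy (A1)–(A4) and contribute at most $\eta W_0/2$ to each of the sums in (A3) and (A5). If $H$, $L$ and $\eta$ are fixed and the base parameters come from a fixed finite set, then $G$ can be taken polynomial in the number of patterns.*

The proof is in Appendix A. Our second construction uses different penalties to encode a whole tree on one leg.

**Lemma 7** *Let $c,\ell\ge1$ be integers. Consider a rooted tree with levels $1,\ldots,K$, numbered from the leaves, in which each node has at most $B$ children. There are integers $0\le b_u\le\bar b_u\le3c(c+1)\ell(6B)^{K-1}$ for the nodes $u$ such that $\Delta(T)=\min_{u\in T}\bar b_u-\sum_{u\in T}b_u$ has the following properties.*

*1) If $T$ consists of $c+1$ pairwise incomparable nodes, then $\Delta(T)\le-\ell$.*

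*2) Any list of at least $c^2$ nodes below a node $u$, with repetitions allowed, has $c$ entries that together with $u$ form a list $T$ with $\Delta(T)\ge\ell$.*

The proof is in Appendix B. If a reservation at node $u$ has show-up probability $2^{-b_u}$ and penalty $2^{\bar b_u}$, then $\kappa(T)=2^{\Delta(T)}$. By (2), incomparable reservations are nearly free, while nested ones are very costly.

### 5.3 The lower bound

**Theorem 8** *1) For every $L\ge1$ and $\delta>0$, there is an instance with a common penalty and $z_H/V\ge2^L-\delta$.*

*2) There is an absolute constant $\gamma>0$ such that, for every $L\ge1$ and $R_0\ge1$, some instance with $R\le R_0$ satisfies*

$$\frac{z_H}{V}\ge\gamma\,\frac{2^L\Lambda(R_0)}{L+\log\Lambda(R_0)}.$$

**Proof** For part (1), take a complete binary tree with $2^L$ leaves, and number its nodes from left to right by $1,\ldots,H=2^{L+1}-1$. The leaves receive the odd numbers. Each internal node is a variable whose capacity is its number. Each leaf is a pattern whose height is its number and whose variables are its $L$ ancestors. All base parameters are one, so $W_0=2^L$.

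A pattern uses the lower slot of an ancestor exactly when it lies in the left subtree of that ancestor. Fix a plan and draw one leg for each variable. The chosen slots point left or right, so they agree with at most one pattern. Hence $W_P\le1$. The result follows from Lemmas 5 and 6 with small $\eta$.

For part (2), use the same binary tree with $2^{L-1}$ leaves, so that $H=2^L-1$. For an integer $K\ge1$, set

$$\eta=\frac1{(L+2)2^LK},\qquad B=\frac{2KH^2}{\eta^2},\qquad\ell=(H+2)KB.$$

For each leaf $x$, apply Lemma 7 with $c=x$ to the complete $B$-ary tree with $K$ levels. For each node $u$ of this tree, at level $h$, create a pattern of height $x$. Its variables are the $L-1$ ancestors of $x$, and its base parameters are

$$p_\psi=\eta/K,\qquad f_\psi=B^h,\qquad q_\psi=2^{-b_u},\qquad\theta_\psi=2^{\bar b_u}.$$

We also create $G^{\nu_x}$ *tree legs* of capacity $x$. Their slots are the nodes of the $B$-ary tree and are all tight. The request in the $k$th period of the pattern additionally uses slot $u$ of the $k$th tree leg. Within a height, we order the periods by increasing level. Each height contributes $\eta B^K$ to $W_0$.

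The tree legs clearly satisfy (A1) and (A2). For a slot at level $h\ge2$, let $\beta_s=H^2B^{h-1}G^{-\nu_x}$. This is at least $H^2$ times any fare below the slot. For each height, the thresholds add up to at most $KH^2B^{K-1}=\eta^2B^K/2$. Together with Lemma 6, this gives (A3).

On a tree leg, we have $\kappa(T)=2^{\Delta(T)}G^{-\nu_x}$. The leg has at most $B^K$ slots and its fares are at most $B^KG^{-\nu_x}$. Reaching a threshold takes at least $x^2$ reservations, and $2^\ell\ge B^{(H+2)K}\ge LB^{2K}$. So (A4) follows from (2) and part (2) of Lemma 7. By (2) and part (1) of that lemma, a sparse set costs at most $B^{K(H+1)}2^{-\ell}G^{-\nu_x}\le G^{-\nu_x}$ on each tree leg. This adds up to at most $1\le\eta^2B^K/2$ for each height, which gives (A5).

An antichain in the $B$-ary tree satisfies $\sum_uB^{h(u)}\le B^K$, where $h(u)$ is the level of $u$. So a plan retains at most a fraction $1/K$ of the value of each tree leg. As in part (1), the probabilities that the switch legs agree with the different heights add up to at most one. Thus, $W_P\le W_0/(2^{L-1}K)$. Lemma 5 gives $z_H\ge W_0/2$ and $V\le3W_0/(2^LK)$, so that

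$$z_H/V\ge2^LK/6.$$

By Lemma 7, $\log R\le3H(H+1)\ell(6B)^{K-1}$. Since $\log B=O(L+\log K)$, we have $\Lambda(R)\le CK(L+\log K)$ for an absolute constant $C\ge1$. Choose $K=\lfloor\Lambda(R_0)/(C(L+\log\Lambda(R_0)))\rfloor$. If $K\ge1$, then $R\le R_0$ and the result follows. If $K=0$, then it follows from part (1). □

When $L=1$, the instance in part (2) consists of identical and independent legs with one seat. So the ratio $z_H/V$ is unbounded even on one such leg. Theorems 4 and 8 together give the following.

**Corollary 9** *Let $\Lambda=\Lambda(R_0)$. The supremum of $z_H/V$ over instances with at most $L$ legs per product and $R\le R_0$ is $\Omega(2^L\Lambda/(L+\log\Lambda))$ and $O(L^6\,2^L\Lambda)$.*

## 6 Computational Complexity

Theorem 8 leaves open whether a tractable policy can do much better against the optimal policy than against hindsight. The next theorem limits this possibility.

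**Theorem 10** *1) For every fixed $L\ge3$ and $\delta>0$, it is NP-hard to approximate $V$ within a factor $2^L/(2L)-\delta$, even with a common penalty.*

*2) There is an absolute constant $\gamma>0$ such that, for every sufficiently large fixed $R_0$, it is NP-hard to approximate $V$ within a factor $\Lambda(R_0)^\gamma$ on instances with $R\le R_0$. This holds even if every leg has one seat and every product consists of one flight into a single hub and one flight out of it.*

**Proof** We prove part (1) here and part (2) in Appendix C. We use the following result of Chan (2016). For fixed $L\ge3$ and $\xi>0$, consider $M$ Boolean constraints, each on at most $L$ variables, and let OPT be the largest number that can be satisfied together. It is NP-hard to distinguish $\mathrm{OPT}\ge(1-\xi)M$ from $\mathrm{OPT}\le(2L/2^L+\xi)M$.

Replace each constraint by one conjunction for each of its satisfying assignments. This preserves OPT and gives at most $2^LM$ conjunctions. The difficulty is that the slot a pattern uses is dictated by the order of the capacities. We handle this by copying each variable at many capacities.

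Fix $K$ and let $H=2^{K+1}$. For each original variable $v$ and each $h\in\{1,\ldots,2^K\}$, create a variable $(v,h)$ with capacity $2h$. For each conjunction, run the following experiment. Draw a depth uniformly from $\{0,\ldots,K-1\}$, and a uniform dyadic interval $I\subseteq\{1,\ldots,2^K\}$ at that depth. Let $I^-$ and $I^+$ be its left and right halves. Independently for each literal, draw $h$ uniformly from $I^-$ if the literal is positive and from $I^+$ if it is negative.

Each outcome defines a pattern on the resulting variables, with height $2\max I^-+1$. We let $p_\psi$ be the probability of the outcome and set the other base parameters to one. Positive literals then use upper slots, and negative literals use lower slots. We have $W_0\le2^LM$.

We may assume that a plan chooses a slot on every leg. Its value is multilinear in the fractions of the legs of each variable that choose the upper slot. So some best plan is a truth assignment to the variables $(v,h)$, where the upper slot means true. Assignments that ignore $h$ show that $W_P\ge\mathrm{OPT}$.

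For any assignment, let $y_v(I)$ be the fraction of $h\in I$ for which $(v,h)$ is true. Along a uniformly random nested sequence of dyadic intervals, $y_v$ is a martingale in $[0,1]$. Its squared increments have total expectation at most $1/4$. Both halves of $I$ give increments of the same magnitude, so the interval in our experiment satisfies

$$\mathbb E\,|y_v(I^\pm)-y_v(I)|\le\frac1{2\sqrt K}.$$

Given $I$, a conjunction is satisfied with probability $\prod y_v(I^-)\prod(1-y_v(I^+))$, where the products run over its positive and negative literals. Replacing $I^\pm$ by $I$ changes this by at most $L/(2\sqrt K)$ in expectation. After the replacement, the sum over the conjunctions is the expected value of a random assignment to the original variables, so it is at most OPT. Therefore,

$$\mathrm{OPT}\le W_P\le\mathrm{OPT}+2^LML/(2\sqrt K).$$

By Lemmas 5 and 6, suitable constants $K$ and $\eta$ give $|V-\mathrm{OPT}|\le\xi M$ on an instance of polynomial size. Taking $\xi$ small proves part (1). □

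In both reductions, all fares and penalties are polynomially bounded and the gap in $V$ is at least inverse polynomial. The profit of a polynomial-time booking and boarding policy can then be estimated by simulation. Consequently, no such policy is within the factors in Theorem 10 of the optimal policy unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 7 Conclusions

We determined the worst-case value of knowing the demand in network revenue management with product-specific no-shows. It is $2^L\log\log(4R)$, up to factors polynomial in $L$ and triply logarithmic in $R$, and a polynomial-time policy attains it within these factors. The exponential term comes from matching the two ways of protecting a leg along an itinerary. The doubly logarithmic term comes from differences between the penalties. Both have counterparts in computational hardness against the optimal policy.

We have not determined the exact power of $L$, closed the triply logarithmic gap or found the best exponent in part (2) of Theorem 10. It would also be useful to obtain small constants for two-leg networks and to allow cancellations during the booking horizon.

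## A Appendix: Proof of Lemma 6

Let $x<c<x'$ be at most $H$, with $c$ even and $x,x'$ odd. We have

$$\frac{a_x}{x}>\frac{a_c}{c},\qquad\nu_{x'}<\nu_c<\nu_x,\qquad(c+1)a_x<c\,\nu_c,\qquad a_c<a_{x'}.\tag{5}$$

The first two relations hold because $A/x-A/c$ and $A/c-A/x'$ are at least $A/H^2=3(H+2)!$. The third reduces to $(c+1)(x+2)!<(c+2)!$. The fourth is immediate.

The asymptotic notation below refers to $G\to\infty$. A request of any height $y$ has $f_e/q_e=O(G^{-a_y})$, so $f_e\le\theta_eq_e$ for large $G$.

Consider a switch leg of capacity $c$. Its lower requests have heights $x<c$ and its upper requests have heights $x'>c$, which gives (A1). The expected number of upper requests is a sum of terms $O(G^{\nu_{x'}-\nu_c})=o(1)$, which gives (A2). Let the threshold of the upper slot be $\eta W_0G^{-\nu_c}/2$ divided by the number of variables. These thresholds add up to $\eta W_0/2$. The lower fares are $O(G^{-\nu_x})=o(G^{-\nu_c})$, which gives (A3).

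For (A4), each lower request has $f_e/q_e=O(G^{-A})$. Lower reservations that reach the threshold therefore have total show-up probability $\Omega(G^{A-\nu_c})=\Omega(G^{-a_c/c})$. By (5), each of them has show-up probability $o(G^{-a_c/c})$. We can thus split them into $c$ groups, each of which has a show-up with probability $\Omega(G^{-a_c/c})$. If an upper reservation $e$ and a member of every group show up, then someone is denied. Hence $\Pi_i(X)=\Omega(q_eG^{-a_c})$, whereas $f_e=O(q_eG^{-a_{x'}})$. By (5), this gives (A4).

On this leg, a sparse set consists of a single upper reservation, which costs nothing, or only of lower reservations. The expected number of lower requests that arrive and would show up is $O(G^{a_{c-1}-\nu_c})$. By (3), the expected cost of accepting all of them is $O(G^{(c+1)(a_{c-1}-\nu_c)})$, which is $o(G^{-\nu_c})$ by (5). Summing over the legs gives the claim on (A5).

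Each comparison above holds with a factor to spare that is a positive power of $G$, depending only on $H$. Under the assumptions in the last sentence of the lemma, the hidden constants are polynomial in the number of patterns. So a polynomially large $G$ suffices. □

## B Appendix: Proof of Lemma 7

Let $\ell_h=3c\ell(6B)^{h-1}$. We give a node $u$ at level $h$ the interval $[b_u,b_u+\ell_h]$ and set $\bar b_u=(c+1)b_u+c\ell_h$. The root has $b_u=0$. The intervals of the children of $u$ start at the points $b_u+\ell_h/3+2k\ell_{h-1}$ for $k=0,\ldots,B-1$.

The descendants of a node then lie in the middle third of its interval. Incomparable nodes have disjoint intervals that are at least $\ell$ apart. All intervals lie in $[0,\ell_K]$, which gives the bound on $\bar b_u$.

For part (1), let $u$ be the leftmost node of $T$, at level $h$. Every other node $v$ of $T$ has $b_v\ge b_u+\ell_h+\ell$. Hence $\sum_{v\in T}b_v\ge\bar b_u+c\ell$.

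For part (2), let $u$ be at level $h$. Split the middle third of its interval into $c$ pieces of length $\ell_h/(3c)$. Some piece contains the points $b_v$ of $c$ entries in the list. Let $T$ consist of these entries and $u$, and let $b$ be the smallest of their $c$ points. Since $b_u\le b-\ell_h/3$, we have

$$\sum_{v\in T}b_v\le(c+1)b-\frac{\ell_h}3+\frac{(c-1)\ell_h}{3c}\le(c+1)b-\ell.$$

Each of the $c$ entries has $\bar b_v\ge(c+1)b$. Also, $\sum_{v\in T}b_v\le(c+1)b_u+2c\ell_h/3\le\bar b_u-\ell$. Therefore, $\Delta(T)\ge\ell$. □

## C Appendix: Proof of Part (2) of Theorem 10

A label cover instance is a bipartite graph with edge set $E$ and a map $\pi_{vw}:[k]\to[k]$ for each edge $(v,w)$. Labels $x_v$ and $y_w$ satisfy the edge if $\pi_{vw}(y_w)=x_v$. By Arora et al. (1998) and Raz (1998), for each $\xi\in(0,1/4]$ there is $k$ with $2\le k\le\xi^{-O(1)}$ for which the following two cases are NP-hard to distinguish. In the first, some labeling satisfies all edges. In the second, no labeling satisfies more than a fraction $\xi$ of them. We add labels modulo $k$.

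**The tree.** Let $B$ be the smallest perfect square that is at least $16k^6/\xi$. We build a tree with $k^2$ levels and write level $h=(a-1)k+y$ as $(a,y)$, where $a,y\in[k]$. The levels with the same $a$ form *band* $a$. A node at level $(a,y)$ with $y\ge2$ has $B$ children. A node at level $(a,1)$ with $a\ge2$ has $B^k$ children. The tree has at most $B^{2k^2}$ nodes. We apply Lemma 7 with $c=1$, branching bound $B^k$ and $\ell=5k^2B$.

A *route* is a vector $\omega=(\omega_1,\ldots,\omega_k)$ with $\omega_a\in[B]^{k-1}$. Consider the paths from the root that follow the directions $\omega_a$ inside each band $a$ and move arbitrarily between bands. The $k$ nodes that such a path visits in one band form a *chain* of $\omega$. There are $B^{k(k-a)}$ chains in band $a$, and the chains form a tree. If one chain is below another, then all of its nodes are below all nodes of the other. Incomparable chains have incomparable nodes.

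**The network.** We make as many copies of each vertex as its degree. For each copy of a left vertex $v$, each shift $\sigma\in[k]$ and each route $\omega$, we create an inbound leg whose slots are the chains of $\omega$. For each copy of a right vertex $w$, each band $a$ and each $(\omega_1,\ldots,\omega_{a-1})$, we create an outbound leg whose slots are all nodes in band $a$. Every leg has one seat and every slot is tight.

For each inbound leg $(v,\sigma,\omega)$, each of its chains and each $y\in[k]$, we create one time period. Let $a$ be the band of the chain and $u$ be its node at level $h=(a-1)k+y$. With probability $B^{1/2-y}$, we draw a uniform edge $(v,w)$ at $v$ and a uniform copy of $w$. If $\pi_{vw}(y)+\sigma=a$, then a request arrives. It uses the chain on the inbound leg and the node $u$ on the outbound leg indexed by this copy of $w$, the band $a$ and $(\omega_1,\ldots,\omega_{a-1})$. It has fare $B^h$, show-up probability $2^{-b_u}$ and penalty $2^{\bar b_u}$.

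We order the periods by increasing level, which gives (A1). The construction in Appendix B has $\bar b_u-b_u\ge\ell$, so $f_e\le\theta_eq_e$. The instance has polynomial size for fixed $\xi$.

Let $Z$ be the number of inbound legs times $B^{k(k-1)+1/2}$. For a given inbound leg and level $(a,y)$, the number of chains times $B^{1/2-y}$ times the fare equals $B^{k(k-1)+1/2}$. Given the edge, each $y$ matches exactly one band. Hence $W_0=kZ$.

**Verifying the conditions.** We take $\eta=k^2B^{-1/2}$. An inbound slot has total arrival probability at most $kB^{-1/2}$. Now consider an outbound slot at level $(a,y)$. The slot and its leg determine the route, except for the last $y-1$ directions in band $a$. Exactly one shift matches each edge. Summing over the neighbors of $w$ and their copies, the slot has total arrival probability $B^{y-1}B^{1/2-y}=B^{-1/2}$. Every forest of slots has at most $k$ levels, so (A2) holds.

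Give an inbound slot in band $a\ge2$ the threshold $B^{(a-1)k}$. Give an outbound slot at level $h$ that is not a leaf the threshold $B^{h-1}$. These bound the fares below the slots. The inbound thresholds add up to at most $kZB^{-1/2}=W_0B^{-1/2}$. Each outbound threshold is $B^{-1/2}$ times the expected fare in its slot. So all thresholds add up to at most $2W_0B^{-1/2}$, and (A3) holds.

By (2) and Lemma 7, two reservations in nested slots cost at least $2^\ell\ge B^{5k^2}$. A leg has at most $B^{2k^2}$ slots and the fares are at most $B^{k^2}$, so (A4) holds. A sparse set costs at most $B^{4k^2}2^{-\ell}\le\eta$ on each leg, and there are at most $2Z\le W_0$ legs. This gives (A5). By Lemma 5,

$$|V-W_P|\le4k\eta Z\le\sqrt\xi\,Z.\tag{6}$$

**The value of a plan.** Fix a plan. Draw a uniform path from the root to a leaf and a uniform copy of every vertex. The path determines a uniform route $\omega$ and a uniform chain of $\omega$ in each band. Let $\alpha(v,\sigma)$ be the band, if any, whose chain on this path is chosen on the inbound leg $(v,\sigma,\omega)$. Let $Y_a(w)$ be the value $y$, if any, for which the node of the path at level $(a,y)$ is chosen on the outbound leg $(w,a,\omega_1,\ldots,\omega_{a-1})$. Both are unique because a plan consists of antichains.

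Drawing an independent uniform edge $(v,w)$ and shift $\sigma$, and writing $\alpha=\alpha(v,\sigma)$, the value of the plan is

$$Z\cdot\Pr\{\pi_{vw}(Y_\alpha(w))+\sigma=\alpha\},\tag{7}$$

where the event fails if a term is undefined.

Suppose that labels $x_v,y_w$ satisfy all edges. Choose all chains in band $x_v+\sigma$ on each inbound leg and all nodes at level $(a,y_w)$ on each outbound leg. The event in (7) always holds, so $W_P\ge Z$.

Suppose instead that no labeling satisfies more than a fraction $\xi$ of the edges. Condition on the path and the copies, and let $\phi_v(a,x)=\Pr\{\pi_{vw}(Y_a(w))=x\mid v\}$. For each $a$, the function $Y_a$ is a partial labeling of the right vertices. Therefore, $\mathbb E\max_x\phi_v(a,x)\le\xi$. Also, $\sum_x\phi_v(a,x)\le1$. As $\sigma$ is uniform, the square of the conditional probability in (7) is at most

$$\mathbb E\sum_a\phi_v(a,a-\sigma)^2=\frac1k\sum_a\mathbb E\sum_x\phi_v(a,x)^2\le\frac1k\sum_a\mathbb E\max_x\phi_v(a,x)\le\xi.$$

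Hence $W_P\le\sqrt\xi\,Z$.

By (6), we have $V\ge Z/2$ in the first case and $V\le2\sqrt\xi\,Z$ in the second. Thus, it is NP-hard to approximate $V$ within any factor below $1/(4\sqrt\xi)$. Finally, Lemma 7 gives $\log R\le6\ell(6B^k)^{k^2-1}$, so $\Lambda(R)=O(k^3\log B)\le\xi^{-C}$ for an absolute constant $C$. Choosing $\xi=\Lambda(R_0)^{-1/C}$ proves the result with $\gamma=1/(3C)$ for all sufficiently large $R_0$. □
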